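\documentclass[reprint,aps,prl,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\1}{\mathds{1}}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\renewcommand{\L}{\mathcal L}
\renewcommand{\S}{\mathcal S}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\head}[1]{\bigskip\noindent{\bf\em #1}}

\begin{document}
\title{Reversing mixed-state quantum trajectories with minimal dissipative feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The trajectories of a perfectly monitored pure state can be reversed in law by adding a feedback Hamiltonian to the original measurement. We extend this theorem to arbitrary ensembles of mixed states, arbitrary detector efficiencies and unobserved channels, in any finite dimension. The feedback must then in general be dissipative. We construct it explicitly and prove that its mean number of dissipative events is finite and minimal, even among protocols that reach the reversed law only in a limit. This gives a necessary and sufficient condition for a Hamiltonian to be enough. For example, under informationally complete monitoring with any efficiency below one, Hamiltonian feedback cannot reverse any non-stationary ensemble. We also reverse trajectories that include photon counting.
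\end{abstract}

\maketitle

\noindent{\bf\em Introduction.}
A diffusion model generates data by running a noising process backwards \cite{sohl,song}. The method rests on a classical fact: the reversal of a diffusion is another diffusion, whose drift is corrected by the score of the forward marginals \cite{anderson,hp}. For a quantum system there is a second question, namely whether an experiment can produce the corrected drift.

Quantum versions have been built from random circuits and weak measurements \cite{zhang,liu}, and particular monitored dynamics have been reversed using their measurement records \cite{garcia,gabbassov,dubey}. The general result is due to Bompais, Gu\c{t}\u{a} and Garrahan \cite{bgg}. They showed that a diffusive stochastic Schr\"odinger equation is reversed by the same measurement together with a state-dependent Hamiltonian. Vu and Rebentrost \cite{vu} derived the reverse equation intrinsically on projective space, for smooth positive densities, and bounded the sampling error for depolarising noise.

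Both theorems concern pure states and perfect diffusive detection. Any loss of signal generally makes the conditional state mixed. Its eigenvalues then move, and a Hamiltonian has no direct effect on them. Reversal of mixed states has been studied for the averaged state, through the Petz map \cite{kwon} and through the optimal cost of undoing Gaussian loss \cite{fayad}. Those results do not address the law of the trajectories.

Here we reverse that law for a general time-homogeneous stochastic master equation, with no assumption on the initial ensemble or on densities. Theorem~\ref{thm:main} constructs the feedback, and Theorem~\ref{thm:opt} shows that its dissipation is minimal. Theorem~\ref{thm:ham} determines exactly when the conclusion of Ref.~\cite{bgg} survives. Theorem~\ref{thm:jump} adds photon counters.

We borrow two ideas from deterministic control. A prescribed motion of a density matrix can be split into a rotation, generated by Kato's Hamiltonian \cite{kato}, and jumps between eigenvectors \cite{alipour}. The speed of the eigenvalues is limited by the rate of such jumps \cite{funo,vanvu,nishiyama}. The probabilistic tools are credited in the Supplementary Material, which contains the proofs.

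\head{Imperfect monitoring as forward dynamics.}
Let $\S$ be the set of density matrices on $\mathbb C^d$, and write $\D[L](\rho)=L\rho L^\dag-\frac12\{L^\dag L,\rho\}$. The forward process starts from any probability measure $\mu_0$ on $\S$ and obeys \cite{barchielli}
\begin{align}
d\rho_t&=\L(\rho_t)\,dt+\sum_{m=1}^M\K_m(\rho_t)\,dW^m_t,\label{eq:sme}\\
\L&=-i[H,\cdot\,]+\sum_m\D[L_m]+\sum_k\D[C_k].\nonumber
\end{align}
The channels $L_m$ are read by homodyne detectors, and the finitely many channels $C_k$ are unobserved. A coupling $L$ detected with efficiency $\eta$ contributes $\sqrt\eta L$ to the first list and $\sqrt{1-\eta}L$ to the second. We call $\gamma=\|\sum_kC_k^\dag C_k\|$ the loss rate. The coefficients are defined by
\begin{align*}
\V_m\rho&=L_m\rho+\rho L_m^\dag,&\V_0&=\L-\tfrac12\textstyle\sum_m\V_m^2,\\
\ell_j(\rho)&=\Tr\V_j\rho,&\K_j(\rho)&=\V_j\rho-\ell_j(\rho)\rho,
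\end{align*}
where $1\le m\le M$ and $0\le j\le M$ throughout. The record is $dY^m=\ell_m(\rho_t)dt+dW^m$. We write $\K_jf$ for the derivative of a function $f$ along $\K_j$. The generator of Eq.~\eqref{eq:sme} is then
\begin{equation}
\W=\K_0+\sum_m\big(\ell_m\K_m+\tfrac12\K_m^2\big).\label{eq:gen}
\end{equation}
Let $\mu_t$ be the law of $\rho_t$, and fix a horizon $T$. The letter $c$ denotes constants that depend only on $d$, $M$, $T$ and an upper bound for $\|H\|$, $\|L_m\|$ and $\gamma$.

\head{Reverse-time dynamics.}
A {\em protocol} leaves the apparatus unchanged, including its losses, and adds a controlled Lindbladian:
\begin{align}
d\omega_t&=(\L+\mathcal F_t)(\omega_t)\,dt+\sum_m\K_m(\omega_t)\,d\tilde W^m_t,\label{eq:protocol}\\
\mathcal F_t&=-i[H'_t,\cdot\,]+\sum_\alpha\D[J_{\alpha,t}],\qquad 0\le t<T.\nonumber
\end{align}
The finitely many controls are progressively measurable in some filtration for which $\tilde W$ is a Wiener process. Memory and private randomness are therefore allowed. We require $\|H'_t\|+\sum_\alpha\|J_{\alpha,t}\|^2$ to be almost surely integrable on $[0,T']$ for each $T'<T$. The protocol is {\em Hamiltonian} if all $J_\alpha$ vanish. Its {\em activity}
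\begin{equation}
\A=\E\int_0^T\sum_\alpha\Tr\big(J_{\alpha,t}\,\omega_tJ_{\alpha,t}^\dag\big)\,dt
\end{equation}
is the mean number of quanta emitted into the added channels.

Put $\tilde\rho_t=\rho_{T-t}$. A protocol {\em reverses} Eq.~\eqref{eq:sme} if $(\omega_t)_{t<T}$ has the law of $(\tilde\rho_t)_{t<T}$. In that case $\omega_t$ converges as $t\to T$ to a sample of $\mu_0$. A sequence of protocols {\em approximates the reversal} if, for each $T'<T$, its laws on $C([0,T'],\S)$ converge weakly to that of $\tilde\rho$.

Since $\mu_t$ may be singular, we define its score $s_t=(s^m_t)$ by
\begin{equation}
\int\K_mf\,d\mu_t=-\int f\,s^m_t\,d\mu_t\quad\text{for all smooth }f,\label{eq:score}
\end{equation}
and we set
\begin{equation}
X_t=-2\K_0+\sum_m(s^m_t-2\ell_m)\K_m.\label{eq:X}
\end{equation}
If $\mu_t$ has a smooth positive density $p_t$, this equals $-2\L+\dv D+D\nabla\log p_t$, where $D=\sum_m\K_m\otimes\K_m$. Finally, for $\rho$ with spectral projections $P_\lambda$ and for Hermitian $Z$, let
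\begin{equation*}
\Pi_\rho Z=\sum_\lambda P_\lambda ZP_\lambda,\qquad
\mathsf H_\rho Z=i\sum_{\lambda\ne\lambda'}\frac{P_\lambda ZP_{\lambda'}}{\lambda'-\lambda}.
\end{equation*}
The matrix $\mathsf H_\rho Z$ is Hermitian, and
\begin{equation}
Z=-i[\mathsf H_\rho Z,\rho]+\Pi_\rho Z.\label{eq:split}
\end{equation}

\begin{theorem}\label{thm:main}
Let $H$, $L_m$, $C_k$ and $\mu_0$ be arbitrary. The score exists for $0<t\le T$, and $\|s_t\|_{L^2(\mu_t)}\le c\,t^{-1/2}$. For $dt\,\mu_t(d\rho)$-almost every $(t,\rho)$, the matrix $\Pi_\rho X_t(\rho)$ is a polynomial in $\rho$ that vanishes on $\ker\rho$. Write
\[
\rho=\sum_a\lambda_a\kb aa,\qquad\Pi_\rho X_t(\rho)=\sum_ax_a\kb aa,
\]
and put $x_a^\pm=\max(\pm x_a,0)$ and $\kappa_t(\rho)=\sum_ax_a^+$. Define
\begin{equation}
H^{\rm fb}=\mathsf H_\rho X_t(\rho),\qquad
J_{ab}=\sqrt{\frac{x_a^+x_b^-}{\kappa_t(\rho)\lambda_b}}\;\kb ab,\label{eq:fb}
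\end{equation}
with $J_{ab}=0$ if $x_a^+x_b^-=0$. Evaluated at $(T-t,\omega_t)$, with $\omega_0\sim\mu_T$, these controls give a protocol that reverses Eq.~\eqref{eq:sme}. They are causal functionals of $\omega_0$ and the measurement record. The activity is finite and equals
\begin{equation}
\A_*=\frac12\int_0^T\!\!\int\|\Pi_\rho X_t(\rho)\|_1\,\mu_t(d\rho)\,dt.\label{eq:Astar}
\end{equation}
\end{theorem}

At a pure state $\psi$ all $x_a$ vanish and $H^{\rm fb}=i[X_t,\psi]$, so we recover the feedback dynamics of Ref.~\cite{bgg}. For mixed states one added channel is always enough. Order the eigenvectors in the support of $\rho$ so that $x_1\ge\dots\ge x_r$. The family $J_{ab}$ can then be replaced by
\begin{equation}
J=\sum_{a<r}\sqrt{\frac{x_1+\dots+x_a}{\lambda_{a+1}}}\;\kb a{a+1},\label{eq:single}
\end{equation}
with activity at most $(d-1)\A_*$. These formulas divide by eigenvalues and by spectral gaps. The theorem includes the assertion that they are locally integrable along trajectories, even when eigenvalues cross.

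\head{The cost of reversal.}
Memory, randomisation and arbitrarily strong Hamiltonians cannot lower the activity.

\begin{theorem}\label{thm:opt}
If protocols with activities $\A_k$ approximate the reversal, then $\liminf_k\A_k\ge\A_*$. In particular, $\A_*$ is the minimal activity of an exact reversal. Moreover,
\begin{equation}
\int_0^T\Big|\frac d{dt}\E\Tr\rho_t^2\Big|\,dt\le\A_*\le c\,\big(\gamma+1-\E\Tr\rho_0^2\big).\label{eq:bounds}
\end{equation}
\end{theorem}

The cost is thus at most linear in the two imperfections, the loss rate and the impurity of the data. We next determine when it vanishes. Let $f_n(\rho)=\Tr\rho^n/n$.

\begin{theorem}\label{thm:ham}
The following are equivalent.

(i) A Hamiltonian protocol reverses Eq.~\eqref{eq:sme}.

(ii) A sequence of Hamiltonian protocols approximates the reversal.

(iii) $\A_*=0$.

(iv) For all $t\le T$, all smooth $\phi$ and $2\le n\le d$,
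\begin{equation}
\int\Big(\phi\,\W f_n+\frac12\sum_m(\K_m\phi)(\K_mf_n)\Big)d\mu_t=0.\label{eq:balance}
\end{equation}
Furthermore:

(a) If $\gamma=0$, or if $\mu_0$ is supported on pure states, these conditions hold exactly when the eigenvalues of $\rho_t$ are almost surely constant on $[0,T]$.

(b) Let $L_m=\sqrt\eta A_m$ and $C_m=\sqrt{1-\eta}A_m$ with $0<\eta<1$, where the $A_m$ are Hermitian and, together with $\1$, span the Hermitian matrices. For any $H$, these conditions force $\mu_t=\mu_0$ on $[0,T]$.
\end{theorem}

Condition (iv) says that the probability current has no component that changes the eigenvalues. Part (b) shows that the conclusion of Ref.~\cite{bgg} depends on perfect detection. For informationally complete monitoring with $0<\eta<1$, it fails whenever the noising process changes the ensemble at all.

\head{Photon counting.}
Suppose now that part of the output of the $C_k$ reaches photon counters. Write $\sum_kC_k(\cdot)C_k^\dag=\Phi_0+\sum_\alpha\mathcal J_\alpha$, with all terms completely positive. Counter $\alpha$ clicks at rate $\Tr\mathcal J_\alpha(\rho)$ and sends $\rho$ to $\mathcal J_\alpha(\rho)/\Tr\mathcal J_\alpha(\rho)$. This is the general jump-diffusion master equation \cite{holevo}, and it includes missed and dark counts. A {\em kick} is an instantaneous quantum channel chosen by the controller.

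\begin{theorem}\label{thm:jump}
For every such equation and every $\mu_0$, the law of the reversed trajectory, taken right-continuous, is produced by the same apparatus with feedback. The controller uses the initial state, the record and classical randomness. It applies on average at most $2\gamma T$ kicks, and between them a feedback of the form \eqref{eq:fb} with finite total activity. If the forward states are pure, the kicks are unitary and the feedback is Hamiltonian.
\end{theorem}

Here the controller draws the time of the next reversed jump in advance, and the score depends on that time. One cannot in general use jumps that occur at a rate, as in the usual reversal formula \cite{conforti}. We show that no such rate exists even for resonance fluorescence.

\head{Example.}
Take the qubit of Ref.~\cite{bgg}, with $H=0$ and all three Pauli operators monitored, but with efficiency $0<\eta<1$. Let $\mathbf r$ be the Bloch vector, $r=|\mathbf r|$ and $u=1-r^2$. For $t>0$ the law has a smooth positive density $p_t$ on the open ball. There is a stationary density
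\begin{equation}
p_\infty\propto u^{-3}\exp\Big(-\frac{1-\eta}{\eta u}\Big),\label{eq:pinf}
\end{equation}
and $X_t=D\nabla\log(p_t/p_\infty)$ with $D=4\eta(\1-\mathbf r\mathbf r^{\sf T})^2$. The Hamiltonian supplies the angular part of $X_t$. One amplitude-damping channel along $\pm\mathbf r$ supplies the radial part, at the cost
\begin{equation}
\A_*=2\eta\int_0^T\!\!\int u^2\,\Big|\partial_r\log\frac{p_t}{p_\infty}\Big|\,p_t\,d^3\mathbf r\,dt.\label{eq:Aqubit}
\end{equation}
For every ensemble of pure states,
\begin{equation}
\tfrac13(1-e^{-12T})(1-\eta)\le\A_*\le c\,(1-\eta).\label{eq:qubitbounds}
\end{equation}
The linear dependence on $\gamma$ in Eq.~\eqref{eq:bounds} is therefore sharp.

\head{Outlook.}
Imperfectly monitored trajectories can be reversed exactly, and the dissipation needed is set by the part of the probability current that moves the eigenvalues. As in Ref.~\cite{bgg}, the controller must know the initial state and the score. Our optimality statement keeps the apparatus fixed and concerns diffusive monitoring. We have not found the corresponding optimum for photon counting, nor the cost when the feedback on a many-body system is required to be local.

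\clearpage
\onecolumngrid
\setcounter{secnumdepth}{2}
\begin{center}
\textbf{\large Supplementary Material}
\end{center}

\section{Linear form of the forward evolution}\label{sec:linear}

Expanding $\V_m^2$ gives
\begin{equation}
\V_0\sigma=G\sigma+\sigma G^\dag+\Phi(\sigma),\label{eq:V0}
\end{equation}
where $\Phi=\sum_kC_k(\cdot)C_k^\dag$ and $G=-iH-\frac12\sum_m(L_m^\dag L_m+L_m^2)-\frac12\sum_kC_k^\dag C_k$. In Secs.~\ref{sec:linear}--\ref{sec:reverse} we also allow $\Phi$ to be replaced by its completely positive part $\Phi_0$, with $\K_0$ defined from the new $\V_0$. This covers the evolution between clicks.

Under a reference probability $\Q$, let $Y$ be a Wiener process independent of $\rho_0\sim\mu_0$. On the real space of Hermitian matrices, solve
\[
dg_t=\V_0g_t\,dt+\sum_m\V_mg_t\circ dY^m_t,\qquad g_0=\1,
\]
and put $\sigma_t=g_t\rho_0$. Both $g_t$ and $g_t^{-1}$ have moments of all orders, uniformly on $[0,T]$. If $dU=GU\,dt+\sum_mL_mU\circ dY^m$ and $U_0=\1$, then $\tau_t=U_t^{-1}\sigma_t(U_t^{-1})^\dag$ satisfies
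\begin{equation}
\dot\tau_t=U_t^{-1}\Phi(U_t\tau_tU_t^\dag)(U_t^{-1})^\dag.\label{eq:tau}
\end{equation}
The right side is a positive map of $\tau_t$, so Picard iteration shows that $\tau_t$ is positive and increasing. Hence $\sigma_t\ge0$, and its rank never decreases.

Define
\[
\rho_t=\frac{\sigma_t}{\Tr\sigma_t},\qquad
\int f\,d\mu_t=\E_\Q[\Tr\sigma_t\,f(\rho_t)],\qquad
d\P=\frac{\Tr\sigma_T}{\E_\Q\Tr\sigma_T}\,d\Q.
\]
The chain rule gives $d\rho=\K_0(\rho)\,dt+\sum_m\K_m(\rho)\circ dY^m$. Without counters, $\Tr\sigma_t$ is a martingale. Under $\P$ the process $\rho_t$ then solves Eq.~\eqref{eq:sme}, with record $Y$ and marginals $\mu_t$ \cite{barchielli}. With counters, $\Tr\sigma_T\,d\Q$ is the law of $(\rho_0,Y)$ restricted to the event of no click before $T$ \cite{holevo}.

Let $\mathcal C$ be the class of functions on nonzero Hermitian matrices that are smooth and positively homogeneous of degree one. Every smooth $f$ on $\S$ extends to some $F\in\mathcal C$, and Euler's identity gives
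\begin{equation}
dF(\rho)[\V_m\rho]=\K_mf(\rho)+\ell_m(\rho)f(\rho),\qquad\rho\in\S.\label{eq:euler}
\end{equation}
Functions in $\mathcal C$ have bounded gradient. By the moment bounds, $\sigma\mapsto\E_\Q F(g_t\sigma)$ is again in $\mathcal C$.

\section{Existence of the score}

\begin{lemma}\label{lem:ibp}
For $0<t\le T$ there are functionals $\xi^m_t$ of $Y|_{[0,t]}$, with $\|\xi^m_t\|_{L^4(\Q)}\le c\,t^{-1/2}$, such that
\[
\E_\Q\,dF(g_t\rho)[\V_mg_t\rho]=\E_\Q[F(g_t\rho)\,\xi^m_t]\qquad(F\in\mathcal C,\ \rho\in\S).
\]
\end{lemma}

This is the Kusuoka--Stroock integration by parts for finitely generated brackets \cite{kusuoka}. We include the argument because Eq.~\eqref{eq:bounds} needs a constant that stays bounded as $\gamma\to0$.

\begin{proof}
{\em Step 1. Brackets.} For a word $w=j_1\cdots j_km$, put $\V_w=[\V_{j_1},[\dots,[\V_{j_k},\V_m]\dots]]$. Its weight $|w|$ counts the letter $0$ twice and every other letter once. The entries of $\V_w$ are polynomials in the entries of $\V_0,\dots,\V_M$. By Hilbert's basis theorem there is $R=R(d,M)$ such that every $\V_w$ is a combination, with polynomial coefficients, of those of weight at most $R$.

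Take a Euclidean space with orthonormal basis $(e_w)_{|w|\le R}$, and the linear map $\iota e_w=\V_w$. Set $b_je_w=e_{jw}$ if $|jw|\le R$. Otherwise let $b_je_w$ be the coefficient vector of the combination representing $\V_{jw}$. Then $\|b_j\|\le c$ and $\iota(b_jz)=[\V_j,\iota z]$. The solution of $dZ=b_0Z\,dt+\sum_mb_mZ\circ dY^m$, $Z_0=\1$, therefore satisfies $\iota(Z_tz)=g_t(\iota z)g_t^{-1}$.

{\em Step 2. The weight.} For $u\le t$ and $1\le n\le M$, the Malliavin derivative of $g_t$ is
\[
\mathrm D^n_ug_t=g_tg_u^{-1}\V_ng_u=\iota(Z_tZ_u^{-1}e_n)\,g_t.
\]
Put
\[
\Gamma=\sum_n\int_0^t(Z_u^{-1}e_n)(Z_u^{-1}e_n)^{\sf T}du,\qquad
\beta^n_u=\langle Z_u^{-1}e_n,\Gamma^{-1}Z_t^{-1}e_m\rangle,
\]
where $\Gamma$ is invertible by Step 4. Then $\sum_n\int_0^t\beta^n_u\,\mathrm D^n_ug_t\,du=\V_mg_t$. By duality, the Skorokhod integral $\xi^m_t=\delta(\beta)$ has the required property, once we bound it.

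{\em Step 3. Scaling.} Let $\Lambda e_w=t^{|w|/2}e_w$, $Y'_v=t^{-1/2}Y_{tv}$ and $Z'_v=\Lambda^{-1}Z_{tv}\Lambda$. On $[0,1]$, $Z'$ solves the equation for $Z$ with noise $Y'$ and matrices $b'_j=t^{|j|/2}\Lambda^{-1}b_j\Lambda$. We still have $b'_je_w=e_{jw}$ for $|jw|\le R$. All other entries acquire positive powers of $t$, so $\|b'_j\|\le c$. Denote by primes the objects of Step 2 built from $Z'$ on $[0,1]$. Substitution gives
\[
\Gamma=\Lambda\Gamma'\Lambda,\qquad\beta_{tv}=t^{-1}\beta'_v,\qquad\delta(\beta)=t^{-1/2}\delta'(\beta').
\]

{\em Step 4. Inverse moments.} We use Norris's lemma \cite[Lemma 2.3.2]{nualart}, with norms in $L^2[0,1]$. Suppose $dy=a\,dv+\theta\cdot dY'$, where $a$ is itself an It\^o process, and the suprema of $a$, $\theta$ and the coefficients of $a$ have all moments. Then the event $\{\|y\|^2<\epsilon^9,\ \|a\|^2+\|\theta\|^2\ge\epsilon\}$ has probability $O(\epsilon^p)$ for every $p$, with constants controlled by those moments.

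For a unit vector $z$, let $y_w(v)=\langle z,(Z'_v)^{-1}e_w\rangle$. If $|w|+1\le R$, the diffusion coefficients of $y_w$ are $-y_{nw}$. If $|w|+2\le R$, its drift is $-y_{0w}+\frac12\sum_ny_{nnw}$. Apply the lemma by induction on the weight, treating at each weight the words that begin with $0$ last. We obtain $\alpha=\alpha(R)>0$ such that, outside an event of probability $O(\epsilon^p)$,
\[
\langle z,\Gamma'z\rangle=\sum_m\|y_m\|^2<\epsilon\quad\Longrightarrow\quad\sum_{|w|\le R}\|y_w\|^2\le c\,\epsilon^\alpha.
\]
The last sum is at least $\inf_v\|Z'_v\|^{-2}$. Hence $\sup_z\Q(\langle z,\Gamma'z\rangle<\epsilon)=O(\epsilon^p)$ for every $p$. Together with the moments of $\Gamma'$, this bounds all moments of $(\Gamma')^{-1}$ \cite[Lemma 2.3.1]{nualart}. So $\beta'$ is bounded in the Sobolev space $\mathbb D^{1,4}$, which $\delta'$ maps continuously into $L^4$. Every bound depends only on $R$, $M$ and an upper bound for the $\|b'_j\|$.
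\end{proof}

Define $\zeta^m_t(\rho_t)=\E_\Q[\Tr\sigma_t\,\xi^m_t\mid\rho_t]/\E_\Q[\Tr\sigma_t\mid\rho_t]$. By Lemma~\ref{lem:ibp}, homogeneity and Jensen's inequality,
\begin{equation}
\E_\Q\,dF(\sigma_t)[\V_m\sigma_t]=\E_\Q[F(\sigma_t)\zeta^m_t(\rho_t)],\qquad
\int|\zeta_t|^2d\mu_t\le\E_\Q[\Tr\sigma_t\,|\xi_t|^2]\le\frac ct.\label{eq:zeta}
\end{equation}
The first identity shows that the measures $\zeta^m_t\mu_t$ depend measurably on $t$, so $\zeta$ can be taken jointly Borel. By Eq.~\eqref{eq:euler}, the function
\[
s^m_t=\ell_m-\zeta^m_t
\]
satisfies Eq.~\eqref{eq:score} and the bound in Theorem~\ref{thm:main}.

\section{Constructing the reverse-time evolution}\label{sec:reverse}

\subsection{The reversed noise}

Let $\hat Y_t=Y_{T-t}-Y_T$ and $k_t=g_{T-t}g_T^{-1}$. Then
\[
dk_t=-\V_0k_t\,dt+\sum_m\V_mk_t\circ d\hat Y^m_t,\qquad
\tilde\rho_t=\frac{k_t\rho_T}{\Tr k_t\rho_T}.
\]
The first equation is the chain rule for piecewise linear $Y$, and it passes to the Wong--Zakai limit. Let $\mathcal G_t$ be generated by $\rho_T$ and $\hat Y|_{[0,t]}$. The next argument follows Pardoux \cite{pardoux}.

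\begin{lemma}\label{lem:bm}
Under $\P$, the process $\tilde W_t=\hat Y_t+\int_0^t\zeta_{T-u}(\tilde\rho_u)\,du$ is a $\mathcal G$-Wiener process on $[0,T]$.
\end{lemma}

\begin{proof}
Fix $r<t$ and $F\in\mathcal C$, and put $F_u(\sigma)=\E_\Q F(g_{t-u}\sigma)$. Gaussian integration by parts, independence of increments and Eq.~\eqref{eq:zeta} give
\begin{align*}
\E_\Q[(Y^m_t-Y^m_r)F(\sigma_t)]
&=\int_r^t\E_\Q\,dF(\sigma_t)[g_tg_u^{-1}\V_m\sigma_u]\,du
=\int_r^t\E_\Q\,dF_u(\sigma_u)[\V_m\sigma_u]\,du\\
&=\int_r^t\E_\Q[\zeta^m_u(\rho_u)F(\sigma_t)]\,du.
\end{align*}
The integrals converge absolutely by Eq.~\eqref{eq:zeta}. So $\Delta=Y_t-Y_r-\int_r^t\zeta_u(\rho_u)du$ satisfies $\E_\Q[\Delta\Tr\sigma_t\,f(\rho_t)]=0$ for smooth $f$, and hence for bounded Borel $f$.

The $\sigma$-field $\mathcal G_{T-t}$ is generated by $\rho_t$ and the increments of $Y$ after $t$. Under $\Q$ these increments are independent of the past, and $\Tr\sigma_T/\Tr\sigma_t$ is $\mathcal G_{T-t}$-measurable. It follows that $\E_\P[\Delta\mid\mathcal G_{T-t}]=0$. Since $\Delta=\tilde W_{T-t}-\tilde W_{T-r}$, the process $\tilde W$ is a continuous martingale. It has the quadratic variation of $\hat Y$, so L\'evy's theorem applies.
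\end{proof}

Define the reverse record by $d\tilde Y^m=\ell_m(\tilde\rho_t)dt+d\tilde W^m$. Then $d\hat Y^m=d\tilde Y^m+(s^m_{T-t}-2\ell_m)dt$, and
\begin{equation}
d\tilde\rho=-\K_0\,dt+\sum_m\K_m\circ d\hat Y^m=(\K_0+X_{T-t})\,dt+\sum_m\K_m\circ d\tilde Y^m.\label{eq:rev}
\end{equation}
This is the forward equation with the extra drift $X_{T-t}$. It remains to show that a controller can compute this drift from the record, and that it can produce it with locally integrable controls.

\subsection{Recovering the state from the record}

The span $\mathfrak n$ of all $\V_w$ is invariant under every $[\V_j,\cdot\,]$, so it is a Lie algebra. Let $N$ be the corresponding connected group of matrices, with its Lie group topology and left Haar measure. Identify $B_m(t)=e^{t\V_0}\V_me^{-t\V_0}\in\mathfrak n$ with the vector field $n\mapsto B_m(t)n$. The processes $n_t=e^{t\V_0}k_t$ and $\bar n_t=e^{-t\V_0}g_t$ take values in $N$, because
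\[
dn_t=\sum_mB_m(t)n_t\circ d\hat Y^m_t,\qquad d\bar n_t=\sum_mB_m(-t)\bar n_t\circ dY^m_t.
\]

H\"ormander's theorem \cite{hormander} says that distributional solutions of $(V_0+\sum V_m^2)h=0$ are smooth if the vector fields $V_j$ and their brackets span every tangent space. On $\R\times N$ this condition holds for $\pm\partial_t$ and the $B_m(\pm t)$, by the definition of $\mathfrak n$. Applied to the forward equations, the theorem shows that under $\Q$ both processes have densities that are smooth on $(0,\infty)\times N$. The increment $n_{t'}n_t^{-1}$ is independent of the past and has the law of $e^{t\V_0}n_{t'-t}e^{-t\V_0}$. Thus $n_t$ has a transition density $q(t,n;t',n')$ that is defined and jointly smooth for all real $t<t'$. In the variables $(t,n)$ it solves
\begin{equation}
\Big(\partial_t+\frac12\sum_mB_m(t)^2\Big)q=0.\label{eq:back}
\end{equation}

\begin{lemma}\label{lem:strong}
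There is a measurable causal functional $\Psi$ such that $\tilde\rho_t=\Psi_t(\tilde\rho_0,\tilde Y)$ for all $t<T$, almost surely. Moreover, $t\mapsto s_{T-t}(\tilde\rho_t)$ is almost surely essentially bounded on each $[0,T']$ with $T'<T$.
\end{lemma}

\begin{proof}
We represent the conditioned process as an $h$-transform, in the manner of Ref.~\cite{jamison}.

{\em Step 1. The conditional law.} Let $\pi_x$ be the law of $n_T$ under $\P(\cdot\mid\rho_T=x)$, and set
\[
h^x(t,n)=\int\frac{q(t,n;T,n')}{q(0,\1;T,n')}\,\pi_x(dn'),\qquad(t,n)\in(-\infty,T)\times N.
\]
Both $\rho_T$ and $d\P/d\Q$ are functions of $(\rho_0,n_T)$. Given this pair, $\hat Y$ therefore has the same law under $\P$ as under $\Q$. By Bayes' rule, that law on $[0,t]$ has density $q(t,n_t;T,n')/q(0,\1;T,n')$ with respect to Wiener measure, where $n'$ is the given value of $n_T$. Averaging over $n'$, the law of $\hat Y|_{[0,t]}$ given $\rho_T=x$ has density $h^x(t,n_t)$.

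{\em Step 2. Smoothness.} Since $g_T=n_T^{-1}e^{T\V_0}$, we have $\Tr\sigma_T\le c\|n_T^{-1}\|$. Hence
\[
\int h^x(t,n)\,\mu_T(dx)\le c\int\|n'^{-1}\|\,q(t,n;T,n')\,dn'.
\]
The right side is locally bounded on $(-\infty,T)\times N$. So $h^x$ is locally integrable there for $\mu_T$-almost every $x$. By Fubini's theorem it solves Eq.~\eqref{eq:back} in distributions. It therefore has a smooth version, which we use from now on. This version is smooth across $t=0$ as well.

Because $n_t$ has a density, $h^x(t,n_t)$ is still the density in Step 1 for almost every $t$. The density process is a Brownian martingale, so it has a continuous version. That version must equal $h^x(t,n_t)$ on all of $[0,T)$. Under the conditional law it never vanishes there.

{\em Step 3. The equation driven by the record.} By Girsanov's theorem, $\hat Y^m$ has drift $B_m(t)\log h^x(t,n_t)$ given $\rho_T=x$. Lemma~\ref{lem:bm} also holds under this conditioning, since $\rho_T$ is $\mathcal G_0$-measurable. Comparing drifts gives
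\[
-\zeta^m_{T-t}(\tilde\rho_t)=B_m(t)\log h^x(t,n_t)\quad\text{for almost every }t<T.
\]
The right side is continuous in $t$, which proves the boundedness claim. With $\rho^x(t,n)=e^{-t\V_0}nx/\Tr(e^{-t\V_0}nx)$, we also get
\[
dn_t=\sum_mB_m(t)n_t\circ\Big(d\tilde Y^m_t+\big[B_m(t)\log h^x-\ell_m\circ\rho^x\big](t,n_t)\,dt\Big),\qquad n_0=\1.
\]
The coefficients are smooth on the open set where $h^x$ and $\Tr(e^{-t\V_0}nx)$ are positive. The solution stays in this set for $t<T$. Local strong existence and pathwise uniqueness make $n_t$, and hence $\tilde\rho_t=\rho^x(t,n_t)$, a causal functional of $\tilde Y$. The smooth version of $h^x$ is a limit of mollifications, so it is measurable in $x$. The solution can then be chosen measurable in $x$ too \cite{stricker}.
\end{proof}

\subsection{Lindblad representation of the extra drift}

\begin{lemma}\label{lem:spec}
Almost surely, the following hold for $0\le j\le M$.

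(1) The rank of $\rho_t$ is constant on $(0,T]$.

(2) For almost every $t$, $\Pi_{\rho_t}\K_j(\rho_t)$ is scalar on each eigenspace of $\rho_t$ and zero on its kernel.

(3) $\int_\epsilon^T\|\mathsf H_{\rho_t}\K_j(\rho_t)\|\,dt<\infty$ for every $\epsilon>0$.
\end{lemma}

\begin{proof}
We may work under $\Q$ and fix $\rho_0$. The Hermitian matrix $\Sigma(t,n)=e^{t\V_0}n\rho_0$ is real analytic on the connected manifold $\R\times N$, and $\sigma_t=\Sigma(t,\bar n_t)$. The vector fields $\partial_0=\partial_t$ and $\partial_m=B_m(-t)$ satisfy $\partial_j\Sigma=\V_j\Sigma$.

{\em Step 1. Generic points.} The number of distinct eigenvalues of $\Sigma$ is the rank of the Gram matrix $(\Tr\Sigma^{a+b})_{0\le a,b<d}$. Let $\Omega$ be the open set where this rank and the rank of $\Sigma$ are both maximal. Its complement lies in the zero set of a nonzero analytic function, so it is null. As $\bar n_t$ has a density, almost surely $(t,\bar n_t)\in\Omega$ for almost every $t$. The rank of $\sigma_t$ is thus maximal for almost every $t$. It never decreases, by Eq.~\eqref{eq:tau}, and (1) follows.

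{\em Step 2. Differentiating the spectral decomposition.} On $\Omega$ the multiplicities are locally constant. Hence the distinct eigenvalues $\theta_1<\theta_2<\cdots$ of $\Sigma$ and their projections $P_a$ are smooth there. An eigenvalue that vanishes at a point of $\Omega$ vanishes nearby, since the rank is constant. Differentiate $\Sigma P_b=\theta_bP_b$ and multiply on the left by $P_a$:
\begin{equation}
P_a(\V_j\Sigma)P_b=\delta_{ab}(\partial_j\theta_b)P_b+(\theta_b-\theta_a)P_a\,\partial_jP_b.\label{eq:pert}
\end{equation}
Since $\K_j(\rho_t)=\V_j\sigma_t/\Tr\sigma_t-\ell_j(\rho_t)\rho_t$, the case $a=b$ proves (2). The case $a\ne b$ gives
\begin{equation}
\mathsf H_{\rho_t}\K_j(\rho_t)=i\sum_b\big[(\1-P_b)\,\partial_jP_b\big](t,\bar n_t).\label{eq:kato}
\end{equation}

{\em Step 3. Integrability across eigenvalue crossings.} Take a closed cube in an analytic chart of $(0,\infty)\times N$. Let $p$ be the real or imaginary part of an entry of some $P_b$, and let $p'$ be its derivative along one coordinate axis. Both are defined on the part of the cube in $\Omega$. The function $p$ is a semialgebraic function of the analytic matrix $\Sigma$. Hence the sets $\{p'>0\}$ and $\{p'<0\}$ are definable in the o-minimal structure $\R_{\rm an}$. In such a structure, the fibres of a definable family have a uniformly bounded number of connected components \cite{dries}.

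Each line parallel to the axis therefore meets these two sets in a bounded number of intervals. On each interval $p$ is monotone and $|p|\le1$, so the integral of $|p'|$ is at most $2$. By Fubini's theorem, $\|\partial_jP_b\|$ is integrable over the cube.

The density of $\bar n_t$ is bounded on the cube. So the time integral of $\|\partial_jP_b(t,\bar n_t)\|$ over the visits to the cube has finite mean. Cover $(0,\infty)\times N$ by the interiors of countably many cubes. The compact path $\{(t,\bar n_t):\epsilon\le t\le T\}$ lies in finitely many of them, and Eq.~\eqref{eq:kato} gives (3).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

\paragraph{Step 1. The drift.}
The field $X_t$ is a real combination of the $\K_j$, so Lemma~\ref{lem:spec}(2) gives the stated form of $\Pi_\rho X_t$. Choose the eigenbasis in a Borel way, and set the controls to zero on the exceptional null set. As $\Tr X_t=0$, we have $\sum_ax_a^+=\sum_bx_b^-=\kappa_t$. Therefore
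\[
\sum_{a,b}\D[J_{ab}](\rho)=\sum_{a,b}\frac{x_a^+x_b^-}{\kappa_t}\big(\kb aa-\kb bb\big)=\Pi_\rho X_t,\qquad
\sum_{a,b}\Tr J_{ab}\rho J_{ab}^\dag=\kappa_t=\frac12\|\Pi_\rho X_t\|_1.
\]
By Eq.~\eqref{eq:split}, the feedback \eqref{eq:fb} produces exactly the extra drift in Eq.~\eqref{eq:rev}. Its activity is $\A_*$, which is finite because $\int\|X_t\|_1d\mu_t\le c\,t^{-1/2}$.

For Eq.~\eqref{eq:single}, the partial sums $S_a=x_1+\dots+x_a$ lie in $[0,\kappa_t]$, and $S_r=0$. Thus $\D[J](\rho)=\sum_{a<r}S_a(\kb aa-\kb{a+1}{a+1})=\Pi_\rho X_t$, and $\Tr J\rho J^\dag=\sum_{a<r}S_a\le(d-1)\kappa_t$.

\paragraph{Step 2. Integrability.}
On $[0,T']$ the score is essentially bounded along the path, by Lemma~\ref{lem:strong}. Lemma~\ref{lem:spec}(3) then makes $\|H^{\rm fb}\|$ integrable. By Lemma~\ref{lem:spec}(1) and continuity, the smallest nonzero eigenvalue of $\tilde\rho_t$ is bounded below on $[0,T']$. So the jump operators are essentially bounded there.

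\paragraph{Step 3. Closing the loop.}
For $\mu_T$-almost every $x$, prepare the system in the state $x$ and let $y$ be its actual record. Apply the Lindbladian $\mathcal F_t$ obtained by evaluating Eq.~\eqref{eq:fb} at $(T-t,\Psi_t(x,y))$. The actual state obeys
\begin{equation}
d\omega=[\K_0(\omega)+\mathcal F_t(\omega)]\,dt+\sum_m\K_m(\omega)\circ dy^m,\qquad dy^m=\ell_m(\omega)\,dt+dW^m,\label{eq:loop}
\end{equation}
with $W$ a Wiener process in some filtration. Without counters this is Eq.~\eqref{eq:protocol}. We have shown that $(\tilde\rho,\tilde Y)$, conditioned on $\tilde\rho_0=x$, is one solution.

Consider any solution. Since $\ell_m$ is bounded, the law of $y$ is equivalent to Wiener measure, and so is that of $\tilde Y$. Hence $\Psi(x,y)$ also solves the first equation in \eqref{eq:loop}, with the same $y$ and the same process $\mathcal F_t$. For given $\mathcal F_t$, that equation is Lipschitz on $\S$ with a locally integrable constant. Thus $\omega=\Psi(x,y)$. The second equation now has a bounded drift that is a causal functional of $y$, so Girsanov's formula determines the law of $y$. Every solution therefore has the law of $\tilde\rho$ given $\tilde\rho_0=x$. Averaging over $x$ completes the proof.\hfill$\square$

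\section{Minimal activity: proof of Theorem~\ref{thm:opt}}

There are no counters in this section or the next, and $\E=\E_\P$.

\paragraph{Step 1. Optimality.}
If $\Theta$ is Hermitian, commutes with $\omega$ and has norm at most one, then $\Tr\Theta[H',\omega]=0$ and
\begin{equation}
|\Tr\Theta\,\D[J](\omega)|=|\Tr\Theta J\omega J^\dag-\Tr J\omega^{1/2}\Theta\omega^{1/2}J^\dag|\le2\Tr J\omega J^\dag.\label{eq:speed}
\end{equation}
Let $\omega^k$ be the approximating protocols. Passing to a subsequence, we may assume that $\A_k$ is bounded and converges to its lower limit. For $1\le n\le d$ define the continuous path functional
\[
\mathsf M^n_t(\omega)=f_n(\omega_t)-f_n(\omega_0)-\int_0^t\W f_n(\omega_u)\,du.
\]
For any protocol, It\^o's formula gives
\[
d\mathsf M^n=\sum_m\K_mf_n(\omega)\,d\tilde W^m+\sum_\alpha\Tr\big(\omega^{n-1}\D[J_\alpha](\omega)\big)\,dt.
\]
The control Hamiltonian does not appear. The martingale part has uniformly bounded quadratic variation. By Eq.~\eqref{eq:speed}, the other part has mean total variation at most $2\A_k$.

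Fix $T'<T$ and continuous real functions $a_n$ on $[0,T']\times\S$ such that $\Theta(t,\rho)=\sum_{n=1}^da_n(t,\rho)\rho^{n-1}$ has norm at most one. Put $I(\omega)=\sum_n\int_0^{T'}a_n(t,\omega_t)\,d\mathsf M^n_t(\omega)$. We use the theorem of Kurtz and Protter \cite[Theorem 2.2]{kurtz}. It states that stochastic integrals converge in law if the adapted integrands and the integrators converge jointly in law, provided the integrators split into martingales of bounded mean quadratic variation and processes of bounded mean total variation. These conditions hold here, so $I(\omega^k)$ converges in law to $I(\tilde\rho)$.

Write $I(\omega^k)=I'_k+I''_k$, where $I'_k$ is the integral against $\tilde W$. It is centred and bounded in $L^2$, while $\E|I''_k|\le2\A_k$ by Eq.~\eqref{eq:speed}. Along a subsequence the pair converges in law to some $(I',I'')$. Uniform integrability gives $\E I'=0$, and Fatou's lemma gives $\E|I''|\le2\lim_k\A_k$. Hence
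\begin{equation}
\int_0^{T'}\!\!\int\Tr\big[\Theta(t,\rho)\,\Pi_\rho X_{T-t}(\rho)\big]\,\mu_{T-t}(d\rho)\,dt=\E I(\tilde\rho)\le2\lim_k\A_k.\label{eq:dual}
\end{equation}
By Theorem~\ref{thm:main}, the sign of $\Pi_\rho X_{T-t}(\rho)$ is almost everywhere a polynomial in $\rho$ of degree below $d$, with Borel coefficients. Approximate these coefficients almost everywhere by continuous ones, and divide the resulting $\Theta$ by $\max(1,\|\Theta\|)$. Dominated convergence in Eq.~\eqref{eq:dual}, followed by $T'\to T$, gives $\A_*\le\lim_k\A_k$.

\paragraph{Step 2. The lower bound in Eq.~\eqref{eq:bounds}.}
Apply Eq.~\eqref{eq:score} to $\phi\,\K_mf$ and use Eqs.~\eqref{eq:gen} and \eqref{eq:X}. For smooth $\phi$ and $f$ this yields
\begin{equation}
\int\phi\,X_tf\,d\mu_t=-\int\Big(2\phi\,\W f+\sum_m(\K_m\phi)(\K_mf)\Big)d\mu_t.\label{eq:current}
\end{equation}
For $\phi=1$ and $f=f_2$ it reads $\int\Tr(\rho X_t)\,d\mu_t=-\frac d{dt}\E\Tr\rho_t^2$. The bound follows from $|\Tr\rho X_t|=|\sum_a\lambda_ax_a|\le\kappa_t$.

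\paragraph{Step 3. The upper bound.}
Let $\varepsilon(\rho)=1-\|\rho\|$, so that $\varepsilon(\rho)\le1-\Tr\rho^2$. Let $\psi$ project onto a top eigenvector of $\rho$, so that $\|\rho-\psi\|_1=2\varepsilon(\rho)$. For any matrix $L$, consider the field $K(\rho)=L\rho+\rho L^\dag-\Tr(L\rho+\rho L^\dag)\rho$. It satisfies $\psi K(\psi)\psi=0$ and $(\1-\psi)K(\psi)(\1-\psi)=0$. If $\varepsilon(\rho)<1/2$, the top eigenvalue is simple and so $\Pi_\rho K(\psi)=0$. Since $K$ is Lipschitz, $\|\Pi_\rho K(\rho)\|_1\le c\|L\|\varepsilon(\rho)$. This is trivially true for $\varepsilon(\rho)\ge1/2$ as well. Taking $L=L_m$ and $L=G$, and using Eq.~\eqref{eq:V0}, we get
\begin{equation}
\|\Pi_\rho X_t(\rho)\|_1\le c\,(1+|\zeta_t(\rho)|)\,\varepsilon(\rho)+4\gamma.\label{eq:small}
\end{equation}

Let $\psi_t$ solve Eq.~\eqref{eq:sme} without the $C_k$, with the same $W$, starting from a top eigenvector of $\rho_0$. It stays pure, so $\varepsilon(\rho_t)\le\|\rho_t-\psi_t\|$. Gronwall's inequality gives $\E[\varepsilon(\rho_t)^2\mid\rho_0]\le c\,(\gamma+\varepsilon(\rho_0))^2$. Also, $\zeta_t(\rho_t)=\E[\xi_t\mid\rho_t]$, and $\E[|\xi_t|^2\mid\rho_0]\le c/t$ by Lemma~\ref{lem:ibp}. The conditional Cauchy--Schwarz inequality now gives
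\[
\E\big[(1+|\zeta_t(\rho_t)|)\,\varepsilon(\rho_t)\big]\le\E\big[(1+|\xi_t|)\,\varepsilon(\rho_t)\big]\le c\,t^{-1/2}\big(\gamma+\E\,\varepsilon(\rho_0)\big).
\]
Integrating Eq.~\eqref{eq:small} completes the proof.\hfill$\square$

\section{Hamiltonian feedback: proof of Theorem~\ref{thm:ham}}

\paragraph{The equivalences.}
Condition (i) implies (ii), and (ii) implies (iii) by Theorem~\ref{thm:opt}. Under (iii) the operators $J_{ab}$ vanish almost everywhere, which gives (i). The left side of Eq.~\eqref{eq:balance} is continuous in $t$. By Eq.~\eqref{eq:current}, (iv) is therefore equivalent to $\Tr(\rho^{n-1}\Pi_\rho X_t)=0$ almost everywhere, for $2\le n\le d$. The case $n=1$ holds automatically. Since $\Pi_\rho X_t$ lies in the span of $\1,\rho,\dots,\rho^{d-1}$, these equations say that it vanishes, which is (iii).

\paragraph{Part (a).}
If the eigenvalues are constant, It\^o's formula shows that $\K_mf_n$ and $\W f_n$ vanish along the trajectory. Then (iv) holds. Conversely, if $\A_*=0$, the mean purity is constant by Eq.~\eqref{eq:bounds}. For pure data it equals one, so the state stays pure.

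For $\gamma=0$ we use the computation behind the purification theorems \cite{purif}. With $O_m=L_m+L_m^\dag-\ell_m(\rho)\1$,
\begin{equation}
\K_mf_n=\Tr\rho^nO_m,\qquad
\W f_n=\frac12\sum_m\sum_{a=1}^{n-1}\Tr(\rho^aO_m\rho^{n-a}O_m).\label{eq:purif}
\end{equation}
To check the second identity, fix $\rho$ and $m$ and put $L=L_m-\frac12\ell_m(\rho)\1$. This shift changes $\D[L_m](\rho)$ by a commutator with $\rho$, and $\K_m=L\rho+\rho L^\dag$. Write $T_a=\Tr\rho^aL\rho^{n-a}L^\dag$. The first-order term of $\W f_n$ is $T_{n-1}-T_0$. The second-order term is
\[
\frac12\sum_{a+b=n-2}\Tr\rho^a\K_m\rho^b\K_m=\sum_{a=0}^{n-2}T_a+\operatorname{Re}\sum_{a=1}^{n-1}\Tr\rho^aL\rho^{n-a}L.
\]
Their sum is the $m$th term in Eq.~\eqref{eq:purif}.

In particular, $\W f_2=\frac12\sum_m\|\rho^{1/2}O_m\rho^{1/2}\|_2^2$. Constant mean purity thus forces $\rho^{1/2}O_m\rho^{1/2}=0$ along the trajectory. All terms in Eq.~\eqref{eq:purif} then vanish, so every $f_n(\rho_t)$ is constant.

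\paragraph{Part (b).}
Let $P_0$ project onto $\ker\rho_t$. Lemma~\ref{lem:spec}(2) and Eq.~\eqref{eq:V0} give $P_0\Phi(\rho_t)P_0=0$ for almost every $t$. The support of $\rho_t$ is then invariant under all $A_m$, so it is the whole space. By Lemma~\ref{lem:spec}(1), $\rho_t$ lies in the set $\S^\circ$ of invertible states for every $t>0$.

The generator is elliptic on $\S^\circ$. Indeed, for traceless Hermitian $Z$ the equation $A\rho+\rho A=Z$ has a Hermitian solution, and $\Tr A\rho=0$. Expanding $A$ in $\1$ and the $A_m$ expresses $Z$ as a combination of the $\K_m(\rho)$. Hence $\mu_t$ has a density $p_t$ that is jointly smooth for $t>0$. It is strictly positive: by the strong maximum principle, a zero of $p_t$ would make the density vanish identically at earlier times.

Take $f=-\log\det\rho$ and the vector field $V=\sum_m(\K_mf)\K_m$. If $\A_*=0$, then $X_tf=-\Tr(\rho^{-1}\Pi_\rho X_t)=0$ almost everywhere. Use Eq.~\eqref{eq:current} with $\phi$ compactly supported in $\S^\circ$. By continuity we obtain $\dv(p_tV)=2p_t\W f$ for all $t\in(0,T]$, that is,
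\[
V\log p_t=2\W f-\dv V.
\]
The right side does not depend on $t$. So $p_t/p_{t'}$ is constant along the flow of $-V$, for all $t,t'\in(0,T]$.

The sublevel sets of $f$ are compact in $\S^\circ$. By ellipticity, $Vf=\sum_m(\K_mf)^2$ is positive except at $\1/d$, the only critical point of $f$. Every flow line of $-V$ therefore converges to $\1/d$. It follows that $p_t/p_{t'}$ is constant on $\S^\circ$, and normalisation makes it equal to one. Letting $t'\to0$ gives $\mu_t=\mu_0$.\hfill$\square$

\section{Photon counting: proof of Theorem~\ref{thm:jump}}

\paragraph{Step 1. Decomposition at the clicks.}
Let $r(a)=\E\sum_\alpha\Tr\mathcal J_\alpha(\rho_a)\le\gamma$ be the mean click rate. Put $\nu^0=\mu_0$. For $a>0$ with $r(a)>0$, define the law of the state just after a click at time $a$ by
\[
\int f\,d\nu^a=\frac1{r(a)}\,\E\sum_\alpha\Tr\mathcal J_\alpha(\rho_a)\,f\Big(\frac{\mathcal J_\alpha(\rho_a)}{\Tr\mathcal J_\alpha(\rho_a)}\Big).
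\]
Set $\vartheta(da)=\delta_0(da)+r(a)\,da$. List the click times backwards as $b_1>b_2>\cdots$, with $b_0=T$, and end the list with $0$.

Apply the compensation formula and the Markov property at each click. On $\{b_j>0\}$, the joint law of $a=b_{j+1}$ and the trajectory on $[a,T]$ is $\vartheta(da)$ times the law of the process started from $\nu^a$ at time $a$, restricted to exactly $j$ clicks in $(a,T]$. For that process, the first click-free segment $[a,b)$ carries the weight $\Tr\sigma_{b-a}\,d\Q$ of Sec.~\ref{sec:linear}. The click intensity at $b$ and the later evolution depend on this segment only through $(b,\rho_{b-})$.

Now condition on $b_{j+1}=a$, $b_j=b$, $\rho_{b-}=x$ and everything from time $b$ onwards. By the preceding factorisation, the segment has the law $\P(\cdot\mid\text{final state}=x)$ of Sec.~\ref{sec:linear}, taken with $\Phi_0$, initial law $\nu^a$ and horizon $b-a$. Given $(a,b)$, the law of $x$ is absolutely continuous with respect to the final marginal of that $\P$. So Sec.~\ref{sec:proof1} supplies, almost surely, a feedback that produces the reversed segment. Its construction uses only Radon--Nikodym derivatives and disintegrations of measurable kernels, mollification, and solutions of locally Lipschitz equations. It can therefore be made jointly measurable in $(a,b,x)$ \cite{stricker}.

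\paragraph{Step 2. The controller.}
At reverse time $T-b_j$, the controller draws $b_{j+1}$ from its conditional law given the reversed trajectory and the times drawn so far. It then runs the feedback for that segment. If a counter actually clicks, the states before and after the click are known, and a kick restores the former. The state thus follows Eq.~\eqref{eq:loop} throughout the segment.

If $b_{j+1}>0$, then at reverse time $T-b_{j+1}$ the controller draws $\rho_{b_{j+1}-}$ from its conditional law given everything produced so far. A kick prepares that state. By Step 1 and induction on $j$, the resulting path has the reversed law. Every kick maps a known state to a prescribed one, so it can be a replacement channel. Between pure states it can be unitary, and in that case the $J_{ab}$ vanish.

\paragraph{Step 3. The cost.}
The scheduled kicks and the actual clicks each number at most $\gamma T$ on average. Let $\mu^a_u$ be the measures of Sec.~\ref{sec:linear} for the initial law $\nu^a$. The joint law of the last click time before $t$ and of $\rho_t$ is $\vartheta(da)\mu^a_{t-a}(d\rho)$. The bound \eqref{eq:zeta} does not depend on the initial law, so the activity is at most
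\[
c\int\vartheta(da)\int_a^T(t-a)^{-1/2}\,dt\le2c\sqrt T\,(1+\gamma T).
\]
This proves the theorem.\hfill$\square$

\paragraph{Reversed jumps need not have a rate.}
Take a two-level atom with $H=\kb eg+\kb ge$, one perfectly counted channel $\kb ge$, no homodyne detection and a pure initial state. Jumps occur with positive probability, and each ends in $\kb gg$. Between jumps, the amplitude of $|e\rangle$ is analytic in time and not identically zero. So the state equals $\kb gg$ only at finitely many times. Suppose the jumps of $\tilde\rho$ had a locally integrable intensity $\lambda_t$ in some filtration. The mean number of jumps out of $\kb gg$ would be $\E\int_0^T\mathbf 1\{\tilde\rho_{t-}=\kb gg\}\lambda_t\,dt=0$. But every reversed jump starts there, which is a contradiction.

\section{Example}

In Bloch coordinates Eq.~\eqref{eq:sme} reads
\[
d\mathbf r=-4\mathbf r\,dt+2\sqrt\eta\,(\1-\mathbf r\mathbf r^{\sf T})\,d\mathbf W.
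\]
The density $p_t$ is smooth and positive by the proof of Theorem~\ref{thm:ham}(b). We have $D=4\eta[\1-(2-r^2)\mathbf r\mathbf r^{\sf T}]$, so $D\mathbf r=4\eta u^2\mathbf r$ and $\dv D=-4\eta(2+6u)\mathbf r$. For the density \eqref{eq:pinf},
\[
D\nabla\log p_\infty=[24\eta u-8(1-\eta)]\,\mathbf r=-8\mathbf r-\dv D.
\]
Thus $p_\infty$ carries no probability current, and $X_t=8\mathbf r+\dv D+D\nabla\log p_t=D\nabla\log(p_t/p_\infty)$. The eigenvalues of $\rho$ are $(1\pm r)/2$, so $\kappa_t=|X_t\cdot\mathbf r|/(2r)$. This gives Eq.~\eqref{eq:Aqubit}.

Finally, It\^o's formula gives
\[
\frac d{dt}\E u_t=\E\big[8(1-\eta)-8u_t-4\eta u_t^2\big]\ge8(1-\eta)-12\,\E u_t.
\]
For pure data $u_0=0$, so $\E u_T\ge\frac23(1-\eta)(1-e^{-12T})$. Since $\Tr\rho^2=1-u/2$ and $\gamma=3(1-\eta)$, both sides of Eq.~\eqref{eq:qubitbounds} follow from Eq.~\eqref{eq:bounds}.

\end{document}
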